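# Regret of Online LQR Control via Trajectory Prediction and Tracking: A Short Proof with Corrected Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Chen, Molloy, Summers and Shames (2023) on online linear quadratic regulator (LQR) control. The theorem bounds the dynamic regret of a prediction-and-tracking policy uniformly in the horizon, with a factor $\gamma^{2W}$ for a preview window of length $W$. The proof applies completion of squares to a single test trajectory. It needs no contraction theorem for the Riccati map and no perturbation bound for feedback gains, and it replaces $\gamma$ by a rate $\theta\le\gamma$. Two constants in the printed theorem are incorrect, as we show by counterexamples. Once they are corrected, the printed inequality follows from our bound, with the same hypotheses and the same $\gamma$.

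## 1. Introduction

In online LQR control, a known linear system must be regulated while its quadratic costs are still being revealed. Let $(A,B)$ be a controllable pair, with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. A *trajectory* is a sequence of states and controls satisfying
$$x_{t+1}=Ax_t+Bu_t. \tag{1}$$
Write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_P^2:=x^{\mathsf T}Px$. Over a horizon $T\ge2$, a trajectory starting from $x_0=\bar x_0$ costs
$$J_T:=\sum_{t=0}^{T-2}\big(\|x_t\|_{Q_t}^2+\|u_t\|_{R_t}^2\big)+\|x_{T-1}\|_{Q_{T-1}}^2. \tag{2}$$
When it chooses $u_t$, the controller has seen the cost matrices only up to index $t+W$. Its *dynamic regret*, $\mathrm{Regret}_T$, is its cost minus the least cost of any trajectory from $\bar x_0$.

### 1.1 Related Works

Zhang et al. (2021) proved that the regret of a model predictive controller decays exponentially in $W$ when the costs are bounded as follows.

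**Assumption 1.** Every cost matrix in (2) satisfies
$$0\prec\bar Q_{min}\preceq Q_t\preceq\bar Q_{max},\qquad 0\prec\bar R_{min}\preceq R_t\preceq\bar R_{max}.$$

Chen et al. (2023) introduced a policy that does not need to know these bounds. Their Theorem 1 takes the bounds to be the least and greatest members of the cost sequences, and their Remark 3 allows arbitrary bounds. We cover both choices.

Their proof imports from Krauth et al. (2019) and Zhang et al. (2021) the contraction of the Riccati map in the Thompson metric. It converts this in turn into estimates for Riccati matrices, for gains, and for states. A journal version has since appeared (Chen et al., 2025). Only its abstract was available to us, so our comparisons and corrections concern the 2023 text.

Two other lines of work are close to ours. Lin et al. (2021) and Na and Anitescu (2020) prove exponential decay of sensitivity in more general problems, at different rates. For constant costs, the difference of two Riccati iterates is known to factor through two closed-loop transition matrices; see Shi et al. (2023, equation (17)). Our identity (12) is a trajectory counterpart of that factorization.

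Several ingredients below are known, and are reproved for completeness. Completion of squares is classical (Anderson and Moore, 2007). The regret identity and the decay rate $\eta$ appear in Zhang et al. (2021, Lemma 1 and Proposition 2). The tracking-error recursion is that of Chen et al. (2023). Testing two optimality conditions against one variation is the Galerkin orthogonality argument of numerical analysis.

### 1.2 Contributions

This paper provides:

- A direct bound on the prediction error from one test trajectory, which replaces the chain of metric, Riccati, gain and state estimates;
- An elementary derivation of the rate $\gamma$, by comparing the optimal control with the zero control; and
- The inequality of Chen et al. (2023, Theorem 1) with two constants corrected, and examples showing that neither can be kept as printed.

**Outline.** Section 2 poses the problem and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 concludes. Appendix A contains the entire proof of the main result.

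## 2. Problem Formulation

**Problem 1 (Online LQR regret).** Let $T\ge2$ and $0\le W\le T-2$, and let Assumption 1 hold. Find an explicit bound on the regret of policy (4) below that stays bounded as $T$ grows and decays in $W$ at least at the rate claimed by Chen et al. (2023).

As in their main theorem, there are no disturbances.

## 3. Approach and Regret Analysis

We first recall the policy of Chen et al. (2023).

**Prediction.** For $s\ge0$, set $Q_{i|s}:=Q_{\min(i,s)}$ and $R_{i|s}:=R_{\min(i,s)}$. *Plan $s$*, written $(x_{i|s},u_{i|s})$, is the trajectory from $\bar x_0$ that minimizes (2) with these matrices. It satisfies $u_{i|s}=K_{i|s}x_{i|s}$, where $P_{T-1|s}:=Q_{T-1|s}$ and
$$
\begin{aligned}
G_{i|s}&:=R_{i|s}+B^{\mathsf T}P_{i+1|s}B,\qquad K_{i|s}:=-G_{i|s}^{-1}B^{\mathsf T}P_{i+1|s}A,\\
P_{i|s}&:=Q_{i|s}+A^{\mathsf T}P_{i+1|s}A-K_{i|s}^{\mathsf T}G_{i|s}K_{i|s}.
\end{aligned}\tag{3}
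$$
For $s\ge T-1$ the plan is the true optimum, whose quantities we write as $x_i^*,P_i^*,G_i^*,K_i^*$.

**Prediction Tracking.** Fix a gain $K$ for which the spectral radius $\rho(A+BK)$ is less than 1. The policy is
$$u_t=K(x_t-x_{t|t+W})+u_{t|t+W}. \tag{4}$$

### 3.1 Regret Analysis for the Disturbance-free Case

Let $\bar P_{max}$ be the positive definite fixed point of the recursion (3) with costs $\bar Q_{max},\bar R_{max}$. It exists by controllability (Anderson and Moore, 2007). Abbreviate
$$\lambda:=\lambda_{max}(\bar P_{max}),\qquad \mu:=\lambda_{min}(\bar Q_{min}),\qquad g:=\|(\bar R_{min}+B^{\mathsf T}\bar Q_{min}B)^{-1}\|.$$
The following quantities are exactly those of Chen et al. (2023):
$$C:=\frac\lambda\mu,\qquad \eta:=\sqrt{1-\frac1C},\qquad D:=\|\bar R_{max}+B^{\mathsf T}\bar P_{max}B\|,\qquad S_T(z):=\sum_{t=0}^{T-1}z^t,$$
$$\alpha:=\max_{1\le j\le s\le T-2}\max\big\{\|A^{\mathsf T}P_j^*A\|,\|A^{\mathsf T}P_{j|s}A\|\big\},\qquad \beta:=\min_{t\le T-2}\lambda_{min}(Q_t),\qquad \gamma:=\frac{\alpha}{\alpha+\beta},$$
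$$\alpha_1:=\max_t\|K_{t|t+W}-K\|^2,\qquad \alpha_2:=2\max_t\|K_t^*-K\|^2.$$
We take $\alpha=0$ when $T=2$, and use $0^0=1$.

**Theorem 1 (Main Result).** *Let $T\ge2$ and $0\le W\le T-2$. Under Assumption 1, policy (4) satisfies*
$$\mathrm{Regret}_T\le(C-1)^2\,\theta^{2W}\|\bar x_0\|^2\Big(\sqrt{\sigma\mu S_T(\theta)}+\sigma\sqrt{2\alpha_2DH_T}\;S_T(\sqrt\theta)\Big)^2, \tag{5}$$
*where*
$$\theta:=\min\{\gamma,\eta^2\},\qquad \sigma:=\min\{1,\,C\lambda g\|B\|^2\},\qquad H_T:=\sum_{k=0}^{T-1}\|(A+BK)^k\|^2.$$

**Proof.** The proof is in Appendix A. ∎

**Remark 2.** The bound is uniform in $T$. Indeed, $\theta\le\eta^2<1$, and $H_T$ converges because $\rho(A+BK)<1$. The constant $\alpha_2$ is bounded because $K_t^{*\mathsf T}R_tK_t^*\preceq P_t^*\preceq\lambda I$ by Lemma 5.

**Remark 3.** The rate $\theta$ can be much better than $\gamma$. Take $A=10$, $B=1$, $R_t=1/100$, $1\le Q_t\le2$ and $T\ge3$. Then $\gamma\ge50/51$. Steering to zero in one step shows that $\lambda\le3$, so $\theta\le2/3$.

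### 3.2 Recovering the Original Bound

Let $q:=\rho(A+BK)+\varepsilon<1$ with $\varepsilon\ge0$. Theorem 1 of Chen et al. (2023) asserts that
$$\mathrm{Regret}_T\le\frac{10}{3}DC^4C_K^2\gamma^{2W}\|\bar x_0\|^2\left[\frac{(\alpha_1+\alpha_2)\gamma^2}{(1-\gamma)^2}\Big(X+\frac{10}{3}C_f^2Y\Big)+S_T(\eta^2)\right], \tag{6}$$
where
$$
\begin{aligned}
X&:=\gamma^2S_T(\eta^2\gamma^2)-2\gamma S_T(\eta^2\gamma)+S_T(\eta^2),\\
Y&:=\Big(\frac{\eta\gamma}{q(q-\eta\gamma)}-\frac{\eta}{q(q-\eta)}\Big)^2S_T(q^2)+\frac{\eta^2\gamma^2S_T(\eta^2\gamma^2)}{q^2(q-\eta\gamma)^2}+\frac{\eta^2S_T(\eta^2)}{q^2(q-\eta)^2}.
\end{aligned}
$$
The printed formula has one unmatched parenthesis, and we group the terms as its derivation does. The formula is defined only for $T\ge3$ and $q\notin\{0,\eta,\eta\gamma\}$, which we assume in this subsection. We also assume $A\ne0$, so that $\gamma>0$. If $A=0$, every plan is optimal and the regret is zero.

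The printed values of the two remaining constants are
$$C_K=g^2\|\bar R_{max}B^{\mathsf T}\|\frac{\lambda^2}{\mu},\qquad C_f=\max_{k\ge0}\frac{\|(A+BK)^k\|}{(q+\varepsilon)^k}. \tag{7}$$
**With these values, (6) is false**, as Section 4 shows. The corrected statement is as follows.

**Proposition 4.** *In the setting of Theorem 1, suppose that $\|(A+BK)^k\|\le C_fq^k$ for all $k\ge0$, and that $C_K\ge\max\{\sigma/\gamma,\sqrt{\sigma\mu/D}\}$. Then the right side of (5) is at most that of (6), so (6) holds. In particular, (6) holds with*
$$C_K=\max\Big\{1,\frac{\|B\|}{\gamma}\Big\}\,g\|B\|\frac{\lambda^2}{\mu},\qquad C_f=\sup_{k\ge0}\frac{\|(A+BK)^k\|}{q^k}. \tag{8}$$

**Proof.** The proof is in Appendix B. ∎

The printed $C_K$ can therefore be kept whenever it meets the threshold in Proposition 4. The differences between (7) and (8) correspond to the following steps of the original proof.

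- Its Lemma 8 obtains the factor $g\|\bar R_{max}B^{\mathsf T}\|$ by asserting that skew-symmetric matrices have norm zero. In (8) this factor becomes $\|B\|$.
- Its Lemma 10 omits a factor $\|B\|$, and its final summation extracts a factor $\gamma$ from a term that has none. The maximum in (8) restores both.
- It uses $\|(A+BK)^k\|\le C_fq^k$, which requires the denominator in (8).

## 4. Counterexamples to the Printed Constants

In both examples the cost sequences have least and greatest members, which we use as the bounds in Assumption 1. The standard basis vectors are written $e_j$.

### 4.1 The Constant $C_K$

Let $T=3$, $W=0$, $K=0$, $\bar x_0=e_2$ and $\varepsilon=q=1/2$. For $0<\delta\le1$, take
$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\\delta\end{pmatrix},\quad Q_0=I,\quad Q_1=Q_2=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad R_0=R_1=\delta^4.$$
With $v_t:=\delta u_t$, the states are $x_1=(1,v_0)^{\mathsf T}$ and $x_2=(v_0,v_1)^{\mathsf T}$, and
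$$J_T=3+2v_0+4v_0^2+2v_0v_1+2v_1^2+\delta^2(v_0^2+v_1^2).$$
Plan 0 uses the state cost $I$ throughout, so the policy chooses $v_0=0$ and pays at least 3. The choice $(v_0,v_1)=(-1/4,0)$ pays at most $3-3/16$. Hence $\mathrm{Regret}_T\ge3/16$.

Here $\bar P_{max}=Q_1+pe_2e_2^{\mathsf T}$ with $p=2-1/(2+p+\delta^2)\in[3/2,2]$. Thus $\mu=1$, $3\le\lambda\le5$ and $2/3\le\eta^2\le4/5$. Also $\alpha=2$ and $\beta=1$, so $\gamma=2/3$ and $\eta>\eta\gamma>0.54$. It follows that $C$, $X$ and $Y$ stay bounded as $\delta\to0$. Either definition of $C_f$ gives $C_f\le2$.

Every gain $K_{i|s}$ has norm at most $1/\delta$. With the printed $C_K$, we therefore have
$$D\le5\delta^2,\qquad C_K\le25\delta,\qquad \alpha_1+\alpha_2\le3\delta^{-2}.$$
The right side of (6) is $O(\delta^2)$, so (6) fails for small $\delta$. The unmatched parenthesis does not affect this conclusion, since $D$, $DC_K^2$ and $D(\alpha_1+\alpha_2)C_K^2$ are all $O(\delta^2)$.

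### 4.2 The Constant $C_f$

Let $n\ge2$, $T=n+2$, $W=0$ and $\bar x_0=e_1$. Take $A=B=R_t=Q_0=I$, and $Q_t=2I$ for $t\ge1$. Let $K=-I+\frac32Z$, where $Ze_j=e_{j+1}$ for $j<n$ and $Ze_n=0$. With $\varepsilon=q=3/4$, the printed $C_f$ equals 1.

Here $\bar P_{max}=(1+\sqrt3)I$, $0.79<\eta<0.8$ and $2/3\le\gamma<3/4$. All gains have norm at most $5/2$. So the right side of (6) is bounded in $n$, whether $C_K$ is taken from (7) or from (8).

Write $P_{1|s}=p_sI$, so that $x_{1|s}=e_1/(1+p_s)$. We have $p_0\le(1+\sqrt5)/2<5/3$ and $p_1\ge2$, and every plan with $s\ge1$ is optimal. Hence $x_1-x_1^*=ce_1$ with $c\ge1/24$, and
$$x_n-x_n^*=c(3/2)^{n-1}e_n.$$
Since $x_n^*$ is a multiple of $e_1$, the policy pays at least $c^2(3/2)^{2n-2}$. The optimal cost is at most $1+\sqrt3$, so (6) fails for large $n$.

## 5. Conclusions and Future Work

Completion of squares suffices to prove that prediction and tracking has regret $O(\theta^{2W})$ uniformly in the horizon, with $\theta\le\gamma$. The resulting bound implies the inequality of Chen et al. (2023) once $C_K$ and $C_f$ are corrected. We have not treated their separate theorem on random disturbances, which is a natural next application of the test trajectory.

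## Appendix A. Proof of Theorem 1

The first lemma is completion of squares in bilinear form. The other two are deduced from it.

**Lemma 5.** *For any trajectories $(x,u)$ and $(y,v)$, any $s\ge0$ and any $k\le T-1$,*
$$\sum_{i<k}\big(x_i^{\mathsf T}Q_{i|s}y_i+u_i^{\mathsf T}R_{i|s}v_i\big)+x_k^{\mathsf T}P_{k|s}y_k=x_0^{\mathsf T}P_{0|s}y_0+\sum_{i<k}(u_i-K_{i|s}x_i)^{\mathsf T}G_{i|s}(v_i-K_{i|s}y_i). \tag{9}$$
*For every vector $x$ and every $i\le T-2$,*
$$\|x\|^2_{P_{i|s}}=\min_u\big\{\|x\|_{Q_{i|s}}^2+\|u\|_{R_{i|s}}^2+\|Ax+Bu\|_{P_{i+1|s}}^2\big\}, \tag{10}$$
*with the minimum at $u=K_{i|s}x$. Finally, $\bar Q_{min}\preceq P_{i|s}\preceq\bar P_{max}$ for all $i\le T-1$.*

**Proof.** Expanding with (3) gives, for any vectors $x,y,u,v$,
$$x^{\mathsf T}Q_{i|s}y+u^{\mathsf T}R_{i|s}v+(Ax+Bu)^{\mathsf T}P_{i+1|s}(Ay+Bv)=x^{\mathsf T}P_{i|s}y+(u-K_{i|s}x)^{\mathsf T}G_{i|s}(v-K_{i|s}y).$$
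Summing along the trajectories gives (9), and setting $(y,v)=(x,u)$ gives (10). By (10), $P_{i|s}$ dominates $Q_{i|s}$ and is monotone in $(Q_{i|s},R_{i|s},P_{i+1|s})$. The upper bound follows by backward induction from $P_{T-1|s}\preceq\bar Q_{max}\preceq\bar P_{max}$. ∎

**Lemma 6.** *Let $i\le T-2$ and $x^+=(A+BK_{i|s})x$. Then $\|x^+\|^2_{P_{i+1|s}}\le\eta^2\|x\|^2_{P_{i|s}}$. The factor $\eta^2$ can be replaced by $\theta$ if either (a) $s=T-1$ and $i\le T-3$, or (b) $1\le s\le T-2$ and $i\le s$.*

**Proof.** Put $V:=\|x\|^2_{P_{i|s}}$ and $V^+:=\|x^+\|^2_{P_{i+1|s}}$. Taking $u=K_{i|s}x$ and then $u=0$ in (10) gives
$$\|x\|^2_{Q_{i|s}}+V^+\le V\le\|x\|^2_{Q_{i|s}}+\|Ax\|^2_{P_{i+1|s}}.$$
Thus $V-V^+\ge\beta\|x\|^2\ge\mu\|x\|^2\ge V/C$, which is the first claim.

If $\|A^{\mathsf T}P_{i+1|s}A\|\le\alpha$, the same display gives $V^+\le\alpha\|x\|^2\le(\alpha/\beta)(V-V^+)$, that is, $V^+\le\gamma V$. The definition of $\alpha$ supplies this condition in case (a), and in case (b) with $i<s$.

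For $i=s$ in case (b), it is enough that $P_{s+1|s}\preceq P_{s|s}$. This follows from $P_{T-1|s}=Q_s\preceq P_{T-2|s}$, because (10) is the same monotone map at every time from $s$ on. ∎

**Lemma 7.** *Let $0\le t\le T-2$, $s:=t+W$ and $M:=(C-1)\theta^W\|\bar x_0\|$. Then*
$$\|u_{t|s}-K_t^*x_{t|s}\|^2_{G_t^*}\le\sigma\mu M^2\theta^t,\qquad \|x_{k|s}-x_k^*\|\le\sigma M\theta^{t/2}\quad(k\le t+1).$$

**Proof.** If $s\ge T-1$, both left sides vanish, so let $s\le T-2$. Put
$$r_i:=u_{i|s}-K_i^*x_{i|s},\qquad N:=\sum_{i\le t}\|r_i\|^2_{G_i^*}.$$

*The test trajectory.* Let $(h,v)$ start from $h_0=0$, with controls $v_i=K_i^*h_i+r_i$ for $i\le t$ and $v_i=K_i^*h_i$ for $i>t$. For $k\le t+1$ we have
$$h_k=x_{k|s}-x_k^*,\qquad \|h_k\|^2_{P_k^*}\le\sigma N. \tag{11}$$
The equality holds because both sides start at zero and obey the same recursion. Applying (9) with the true costs to two copies of $(h,v)$ gives $\|h_k\|^2_{P_k^*}\le N$. For the other term in $\sigma$, use Lemma 6, the Cauchy–Schwarz inequality, $\sum_{j\ge0}\eta^{2j}=C$ and $G_i^*\succeq g^{-1}I$:
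$$\|h_k\|_{P_k^*}\le\sum_{i<k}\eta^{k-1-i}\|Br_i\|_{P_{i+1}^*}\le\big(C\lambda g\|B\|^2N\big)^{1/2}.$$

*The identity.* Apply (9), with $k=s+1$, to $(h,v)$ and plan $s$. With the true costs, the right side is $N$. With the costs of plan $s$, it is zero, because $u_{i|s}=K_{i|s}x_{i|s}$. The two sets of stage costs agree for $i\le s$, so subtracting leaves
$$N=h_{s+1}^{\mathsf T}\big(P_{s+1}^*-P_{s+1|s}\big)x_{s+1|s}. \tag{12}$$

*The estimate.* Choose coordinates in which the quadratic forms $P_{s+1}^*$ and $P_{s+1|s}$ are $I$ and $\operatorname{diag}(d_j)$. Lemma 5 gives $1/C\le d_j\le C$, so $(1-d_j)^2\le d_j(C-1)^2/C$. Applying Cauchy–Schwarz to (12) yields
$$N^2\le\frac{(C-1)^2}{C}\,\|h_{s+1}\|^2_{P_{s+1}^*}\,\|x_{s+1|s}\|^2_{P_{s+1|s}}.$$

Now apply Lemma 6 to the $W$ steps from $h_{t+1}$ to $h_{s+1}$, and to the $t+W+1$ steps from $\bar x_0$ to $x_{s+1|s}$. Each step contributes a factor $\theta$, with at most one exception, which contributes $\eta^2\le1$. The possible exception is the last step of $h$ when $W\ge1$, and the single step of the plan when $W=t=0$. By (11),
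$$N^2\le\frac{(C-1)^2}{C}\,\theta^{2W+t}\cdot\sigma N\cdot\lambda\|\bar x_0\|^2,$$
and therefore $N\le\sigma\mu M^2\theta^t$. The two claims follow from $\|r_t\|^2_{G_t^*}\le N$ and $\mu\|h_k\|^2\le\sigma N$. ∎

**Proof of Theorem 1.** Let $\omega_t:=x_t-x_{t|t+W}$ for $t\le T-2$. By (4), $\omega_0=0$ and, for $t\le T-3$,
$$\omega_{t+1}=(A+BK)\omega_t+f_t,\qquad f_t:=x_{t+1|t+W}-x_{t+1|t+1+W}.$$
By Lemma 7 at times $t$ and $t+1$, both terms of $f_t$ lie within $\sigma M\theta^{t/2}$ of $x_{t+1}^*$. Since $\omega_t=\sum_{j<t}(A+BK)^{t-1-j}f_j$, the triangle inequality in $\ell^2$ gives
$$\Big(\sum_t\|\omega_t\|^2\Big)^{1/2}\le\sqrt{H_T}\sum_j\|f_j\|\le2\sigma M\sqrt{H_T}\,S_T(\sqrt\theta). \tag{13}$$

Identity (9), with the true costs and $k=T-1$, shows that
$$\mathrm{Regret}_T=\sum_{t=0}^{T-2}\|u_t-K_t^*x_t\|^2_{G_t^*}.$$
By (4),
$$u_t-K_t^*x_t=(u_{t|t+W}-K_t^*x_{t|t+W})+(K-K_t^*)\omega_t.$$
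The triangle inequality, Lemma 7 and $\|G_t^*\|\le D$ now give
$$\sqrt{\mathrm{Regret}_T}\le M\sqrt{\sigma\mu S_T(\theta)}+\sqrt{D\alpha_2/2}\,\Big(\sum_t\|\omega_t\|^2\Big)^{1/2}.$$
Substituting (13) and squaring proves (5). ∎

## Appendix B. Proof of Proposition 4

Put $L:=C^4\gamma^{2W}\|\bar x_0\|^2$. To bound (5) from above, use $(a+b)^2\le4a^2+\frac43b^2$ together with
$$4(C-1)^2\le C^4,\qquad (C-1)^2\le C^2\eta^2,\qquad S_T(\sqrt\theta)\le\frac1{1-\eta}\le2C,\qquad H_T\le C_f^2S_T(q^2).$$
These show that the right side of (5) is at most
$$L\Big[\sigma\mu\,S_T(\eta^2)+\frac{32}{3}\,\sigma^2\,\alpha_2D\eta^2C_f^2S_T(q^2)\Big]. \tag{14}$$

To bound (6) from below, note that $X=\sum_{t<T}\eta^{2t}(1-\gamma^{t+1})^2\ge0$. Keeping only the first term of $Y$ gives
$$Y\ge\frac{\eta^2(1-\gamma)^2}{(q-\eta\gamma)^2(q-\eta)^2}S_T(q^2)\ge\eta^2(1-\gamma)^2S_T(q^2).$$
So the right side of (6) is at least
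$$L\Big[\frac{10}{3}DC_K^2\,S_T(\eta^2)+\frac{100}{9}\,\gamma^2C_K^2\,\alpha_2D\eta^2C_f^2S_T(q^2)\Big].$$
This dominates (14) term by term, because $DC_K^2\ge\sigma\mu$ and $\gamma C_K\ge\sigma$.

Finally, $\sigma\le g\|B\|^2\lambda^2/\mu$ and $1/D\le g$. Hence
$$\frac\sigma\gamma\le\frac{\|B\|}{\gamma}\,g\|B\|\frac{\lambda^2}{\mu},\qquad \sqrt{\frac{\sigma\mu}{D}}\le g\|B\|\lambda\le g\|B\|\frac{\lambda^2}{\mu},$$
so the constants (8) satisfy the hypotheses. ∎
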